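\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lec}{\leq_{\rm c}}
\newcommand{\les}{\leq_{\ast}}

\title{Star and convex transform orders between heterogeneous parallel systems with $n$ exponential components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare two parallel systems, each with $n$ independent exponential components. They are ordered in the star transform order if, for every $k$, the ratios of the arithmetic to the geometric mean of their $k$ smallest hazard rates are ordered. For $n=3$ this condition is also necessary. A system is star-smaller than all systems with majorizing hazard rates exactly when its $n-1$ smallest rates coincide. For the convex transform order, consider distinct rate vectors $\lambda\prec\theta$ whose smallest entries have multiplicities $m$ and $m'$. These multiplicities force non-comparability if and only if $m\leq m'$, and for every $n\geq3$ we construct heterogeneous systems that are comparable. This answers a problem of Arab, Hadjikyriakou and Oliveira.
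\end{abstract}

\section{Introduction}
Transform orders make precise the statement that one system ages faster than another, whatever the units in which the two lifetimes are measured. The convex transform order, due to van Zwet~\cite{VZ}, and the weaker star transform order are the two most used. Comparison with an exponential lifetime gives the classes of distributions with increasing failure rate and increasing failure rate average, respectively. The general theory may be found in Barlow and Proschan~\cite{BP} and Shaked and Shanthikumar~\cite{SS}. We are concerned with parallel systems of independent exponential components, for which these orders are hard to decide because the quantile functions are not explicit.

Kochar and Xu~\cite{KX09} proved that a homogeneous system is smaller in the convex transform order than any other system of the same size, and Yu~\cite{Yu} obtained the corresponding star ordering for all order statistics. Less is known when both systems are heterogeneous. Star orderings are available for systems with two types of components, see Kochar and Xu~\cite{KX11} and, for extensions, \cite{KX14,ZDZ}. It was conjectured in \cite{KX09} that majorization of the hazard rates implies the convex transform order. For two heterogeneous systems of two components, Arab, Hadjikyriakou and Oliveira~\cite{AHO19} showed that majorization gives the star ordering, but that the systems are not comparable in the convex transform order. They asked about $n>2$ components and reported numerical evidence that both conclusions persist. In \cite{AHO20} they extended the non-comparability to systems of any size, provided that in each system the smallest hazard rate occurs only once.

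This paper shows that, for every $n\geq3$, neither conclusion persists in general, and describes what holds instead. Theorem~\ref{thm:star} derives the star ordering from $n-1$ explicit inequalities between ratios of arithmetic and geometric means, with no restriction on the number of types of components. By Theorem~\ref{thm:exact}, these inequalities are also necessary when $n=3$ and, for any $n$, when the quotients of the ordered hazard rates form a unimodal sequence. The same theorem identifies the systems for which majorization does imply the star ordering.

For the convex transform order, the tail argument of \cite{AHO20} shows that two systems with non-proportional rates can be ordered only if the multiplicity of the smallest rate drops strictly (Theorem~\ref{thm:non}). Our main work on this order goes in the opposite direction. Theorem~\ref{thm:gap} shows, in particular, that the conclusion conjectured by Kochar and Xu holds whenever the first system has increasing failure rate and the ratio of the two smallest rates of the second exceeds an explicit bound. Theorem~\ref{thm:sharp} shows that every drop of multiplicity occurs between comparable systems whose rates are ordered by majorization. It also shows that a system of three components is non-comparable with all other systems that majorize it exactly when its smallest rate is simple.

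\section{Preliminaries}
The words increasing and decreasing are used in the weak sense.
\begin{definition}
Let $X$ and $Y$ be positive random variables whose distribution functions are continuous and strictly increasing on $[0,\infty)$, and let $g=F_Y^{-1}\circ F_X$. We write $X\lec Y$ (convex transform order) if $g$ is convex, and $X\les Y$ (star transform order) if $g(x)/x$ is increasing.
\end{definition}
Both relations are transitive and are unaffected by rescaling either variable, and $X\lec Y$ implies $X\les Y$. The variable $X$ has increasing failure rate (is IFR) if and only if $X\lec Y$ for $Y$ exponential.

Let $\Lambda_n$ be the set of vectors $\lambda$ with $0<\lambda_1\leq\cdots\leq\lambda_n$, and let $X_\lambda$ be the maximum of independent exponential variables with these hazard rates. Its distribution function is $F_\lambda=e^{-L_\lambda}$, where
$$
L_\lambda(x)=\sum_{i=1}^n\varphi(\lambda_ix),\qquad \varphi(t)=-\log(1-e^{-t}).
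$$
When $X_\lambda$ is compared with $X_\theta$ we thus have $g=L_\theta^{-1}\circ L_\lambda$. We write $\lambda^{[k]}=(\lambda_1,\ldots,\lambda_k)$, and $E_q$ for the maximum of $q$ independent standard exponential variables. The number of entries of $\lambda$ equal to $\lambda_1$ is denoted by $m(\lambda)$, and we put
$$
\rho(\lambda)=\frac{\lambda_{m(\lambda)+1}}{\lambda_1},\qquad
S(\lambda)=\frac{\lambda_1+\cdots+\lambda_n}{\lambda_1},\qquad
Q_k(\lambda)=\frac{\lambda_1+\cdots+\lambda_k}{k\,(\lambda_1\cdots\lambda_k)^{1/k}},
$$
with $\rho(\lambda)=\infty$ if $m(\lambda)=n$. All these quantities are scale invariant.

The star transform order will be handled through the following representation.
\begin{lemma}
\label{lem:kernel}
Let $\psi(t)=t-1-\log t$ for $0<t\leq1$ and $\psi(t)=0$ for $t>1$, and put $K_\lambda(t)=\sum_i\psi(\lambda_it)$. There is a positive function $W$, independent of $\lambda$, such that $\log W(s)$ is concave in $\log s$ and
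$$
L_\lambda(x)=\int_0^\infty K_\lambda(t)\,W(x/t)\,\frac{dt}{t}.
$$
\end{lemma}
\begin{proof}
Let $a(t)=-t\varphi'(t)=t/(e^t-1)$ and $W(s)=s^2a''(s)$. With $y=s/2$ we have $a(s)=y\coth y-y$, so
$$
W(s)=\frac{2y^2(y\cosh y-\sinh y)}{\sinh^3y}
=\frac{2y^2}{3}\prod_{k\geq1}\frac{1+y^2/\mu_k^2}{\left(1+y^2/(k\pi)^2\right)^3}>0 .
$$
Here $\mu_k\in(k\pi,(k+\frac12)\pi)$ are the positive roots of $\tan\mu=\mu$, and we used the product formulas for $\sinh$ and for the Bessel function of order $3/2$ (Watson~\cite{Wat}, \S15.41). The second derivative, with respect to $\log y$, of the logarithm of the $k$th factor is
$$
\frac{4y^2\mu_k^2}{(y^2+\mu_k^2)^2}-\frac{12y^2(k\pi)^2}{(y^2+(k\pi)^2)^2}.
$$
This is negative because $(k\pi)^2<\mu_k^2<\frac94(k\pi)^2$, which proves the concavity.

Since $a$ and $a'$ decay exponentially, $a(t)=\int_0^\infty(s-t)_+a''(s)\,ds=\int_0^\infty(1-t/s)_+W(s)\,ds/s$. Divide by $t$ and integrate over $(t,\infty)$. As $-t\psi'(t)=(1-t)_+$, Tonelli's theorem gives $\varphi(t)=\int_0^\infty\psi(t/s)W(s)\,ds/s$. Summing over the components and changing variables gives the formula.
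\end{proof}

For the convex transform order we use the function $J_\lambda=(L_\lambda')^2/L_\lambda''$. Put
\begin{equation}
\label{eq:ag}
v_i=e^{-\lambda_ix},\qquad \gamma_i=\frac{\lambda_i}{1-v_i},\qquad \alpha_i=\gamma_iv_i=\gamma_i-\lambda_i .
\end{equation}
For fixed $x$, $\gamma_i$ is increasing and $\alpha_i$ is decreasing in $i$. Moreover $-L'_\lambda=\sum_i\alpha_i$ and $\alpha_i'=\gamma_i'=-\alpha_i\gamma_i$, so
$$
J_\lambda(x)=\frac{\left(\sum_i\alpha_i\right)^2}{\sum_i\alpha_i\gamma_i}.
$$
\begin{lemma}
\label{lem:J}
$X_\lambda\lec X_\theta$ if and only if $J_\theta(y)\leq J_\lambda(x)$ whenever $x,y>0$ and $F_\theta(y)=F_\lambda(x)$. In particular, $X_\lambda\lec E_q$ if and only if $J_\lambda\geq q(1-F_\lambda^{1/q})$.
\end{lemma}
\begin{proof}
Differentiating $L_\theta(g(x))=L_\lambda(x)$ twice gives, with $y=g(x)$,
$$
g''(x)=\frac{L_\lambda'(x)^2}{|L_\theta'(y)|}\left(\frac1{J_\theta(y)}-\frac1{J_\lambda(x)}\right).
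$$
For $\theta=(1,\ldots,1)\in\Lambda_q$ we have $J_\theta(y)=qe^{-y}=q(1-F_\theta(y)^{1/q})$.
\end{proof}

Since $J_{c\lambda}(x)=J_\lambda(cx)$, there is no loss in taking $\lambda_1=1$ in the next lemma. Its first part is the Cauchy--Schwarz estimate behind the theorem of Kochar and Xu~\cite{KX09}.
\begin{lemma}
\label{lem:bounds}
Let $\lambda\in\Lambda_n$ with $\lambda_1=1$, and put $z=e^{-x}$ and $c_i=\gamma_i/\gamma_1=\lambda_i(1-z)/(1-v_i)$.
\begin{enumerate}
\item $J_\lambda(x)\leq\sum_iv_i$.
\item $0\leq c_i-1\leq(\lambda_i-1)(1-z)$, and
$\;J_\lambda(x)\geq\sum_iv_ic_i(2-c_i)\geq n-S(\lambda)F_\lambda(x)^{1/n}$.
\item If $\lambda_n\leq2$, then $J_\lambda$ is decreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We have $(\sum\alpha_i)^2\leq(\sum\alpha_i\gamma_i)(\sum\alpha_i/\gamma_i)$.

2. Clearly $c_i\geq1$ and $c_iv_i=\alpha_i/\gamma_1\leq\alpha_1/\gamma_1=z$. Hence $c_i=\lambda_i(1-z)+c_iv_i\leq\lambda_i(1-z)+z$, which is the first claim. The inequality $A^2/B\geq2A/\gamma_1-B/\gamma_1^2$, with $A=\sum\alpha_i$ and $B=\sum\alpha_i\gamma_i$, gives the first lower bound for $J_\lambda$. For the second, note that
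$$
v_ic_i(2-c_i)-1+\lambda_i(1-z)=(c_i-1)(1-c_iv_i)\geq0,
$$
sum over $i$, and use $(1-z)^n\leq F_\lambda(x)$.

3. We have $\alpha_i+\gamma_i=\lambda_i\coth(\lambda_ix/2)\leq2\coth x=2\frac{1+z^2}{1-z^2}\leq2\gamma_1$. Therefore
$$
(\log J_\lambda)'=-2\,\frac{\sum\alpha_i\gamma_i}{\sum\alpha_i}+\frac{\sum\alpha_i\gamma_i(\alpha_i+\gamma_i)}{\sum\alpha_i\gamma_i}\leq-2\gamma_1+2\gamma_1=0,
$$
as required.
\end{proof}

\section{Main results}
We first recall the majorization order (Marshall and Olkin~\cite{MO}) and the results to be extended.
\begin{definition}
For $\lambda,\theta\in\Lambda_n$ we write $\lambda\prec\theta$ if $\sum_{i\leq k}\lambda_i\geq\sum_{i\leq k}\theta_i$ for all $k\leq n$, with equality for $k=n$.
\end{definition}
Two standard facts will be needed. By the strict concavity of the logarithm,
\begin{equation}
\label{eq:schur}
\lambda\prec\theta,\ \lambda\neq\theta\quad\Longrightarrow\quad Q_n(\lambda)<Q_n(\theta).
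\end{equation}
Also, if $\lambda$ and $\theta$ have the same sum and $\theta_i/\lambda_i$ is increasing in $i$, then $\lambda\prec\theta$, because $\theta_i-\lambda_i$ can only change sign from negative to positive.

\begin{theorem}[Arab, Hadjikyriakou and Oliveira~\cite{AHO19,AHO20}]
\label{thm:old}
If $\lambda,\theta\in\Lambda_2$ and $\lambda\prec\theta$, then $X_\lambda\les X_\theta$. If $\lambda$ and $\theta$, of any lengths, are not proportional and $m(\lambda)=m(\theta)=1$, then $X_\lambda$ and $X_\theta$ are not comparable in the convex transform order.
\end{theorem}
The first assertion is also a consequence of \cite{KX11}. We begin with its extension to an arbitrary number of components.

\begin{theorem}
\label{thm:star}
Let $\lambda\in\Lambda_n$ and $\theta\in\Lambda_{n'}$ with $n'\leq n$. If
\begin{equation}
\label{eq:Q}
Q_k(\lambda)\leq Q_k(\theta)\qquad\mbox{for }k=2,\ldots,n',
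\end{equation}
then $X_\lambda\les X_\theta$.
\end{theorem}
\begin{proof}
We show that $K_\theta-K_\lambda$ can only change sign in the order ``$-,+$'', and then transfer this property to $L_\theta-L_\lambda$.

\smallskip
\noindent\textit{Step 1. A formula for $K_\lambda$.}
Let $P_\lambda(t)=-tK_\lambda'(t)=\sum_i(1-\lambda_it)_+$. On $(0,1/\lambda_1)$ the functions $P_\lambda$ and $K_\lambda$ are strictly decreasing, with ranges $(0,n)$ and $(0,\infty)$, and both vanish beyond this interval. Hence $K_\lambda=M_\lambda\circ P_\lambda$ on $(0,1/\lambda_1)$, where $M_\lambda$ is strictly increasing on $(0,n)$. We claim that
\begin{equation}
\label{eq:M}
M_\lambda(p)=-p+\min_{p<j\leq n}\ j\log\frac{j\,Q_j(\lambda)}{j-p},
\end{equation}
the minimum being over integers $j$.

Let $p=P_\lambda(t)$ and $y_i=\min(\lambda_it,1)$, so that $\sum y_i=n-p$ and $K_\lambda(t)=-p-\sum\log y_i$. For $j>p$ put $t_j=(j-p)/(\lambda_1+\cdots+\lambda_j)$, and let $w_i=\lambda_it_j$ for $i\leq j$ and $w_i=1$ for $i>j$. Then $\sum w_i=n-p$, and $-\sum\log w_i$ is the $j$th term of the minimum in (\ref{eq:M}). Since $\sum_{i\leq j}(1-\lambda_it)\leq p$, we have $t_j\leq t$. By the concavity of the logarithm,
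$$
\sum_i(\log w_i-\log y_i)\leq\sum_i\frac{w_i-y_i}{y_i}=\sum_i(w_i-y_i)\left(\frac1{y_i}-\frac1{y_j}\right).
$$
If $y_i<y_j$, then $i<j$ and $y_i=\lambda_it\geq w_i$. If $y_i>y_j$, then $i>j$ and $w_i=1\geq y_i$. So the last sum is nonpositive, and (\ref{eq:M}) holds with ``$\leq$''. When $j$ is the number of indices with $\lambda_it<1$, we have $j>p$, $t_j=t$ and $w=y$, which gives equality.

\smallskip
\noindent\textit{Step 2. The sign variation of $K_\theta-K_\lambda$.}
As $Q_1\equiv1$, (\ref{eq:Q}) and (\ref{eq:M}) give $M_\lambda\leq M_\theta$ on $(0,n')$. For $u>0$ define $\tau_\lambda(u)$ by $K_\lambda(\tau_\lambda(u))=u$, put $p_\lambda=P_\lambda(\tau_\lambda(u))$, and do the same for $\theta$. Then $M_\lambda(p_\theta)\leq M_\theta(p_\theta)=u=M_\lambda(p_\lambda)$, so $p_\theta\leq p_\lambda$ and
$$
\frac{d}{du}\log\frac{\tau_\theta(u)}{\tau_\lambda(u)}=\frac1{p_\lambda}-\frac1{p_\theta}\leq0 .
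$$
Suppose that $K_\theta-K_\lambda$ is positive at $s_1$ and negative at some $s_2>s_1$. Then $u_1=K_\theta(s_1)$ and $u_2=K_\lambda(s_2)$ satisfy $u_1>u_2>0$, while $\tau_\theta/\tau_\lambda$ is larger than $1$ at $u_1$ and smaller than $1$ at $u_2$. This is impossible. Hence there is $t_0\in[0,\infty]$ such that $K_\theta-K_\lambda\leq0$ on $(0,t_0)$ and $K_\theta-K_\lambda\geq0$ on $(t_0,\infty)$.

\smallskip
\noindent\textit{Step 3. The sign variation of $V=L_\theta-L_\lambda$.}
This step is the classical variation diminishing argument (Karlin~\cite{Kar}). If $t_0$ is $0$ or $\infty$, then $V$ does not change sign, by Lemma~\ref{lem:kernel}. Otherwise let $x_1<x_2$. By the concavity in Lemma~\ref{lem:kernel}, the quotient $W(x_2/t)/W(x_1/t)$ is increasing in $t$. If $C>0$ is its value at $t_0$, then
$$
V(x_2)-CV(x_1)=\int_0^\infty\bigl(K_\theta(t)-K_\lambda(t)\bigr)\bigl(W(x_2/t)-CW(x_1/t)\bigr)\frac{dt}t\geq0 .
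$$
So in all cases $V(x_1)>0>V(x_2)$ is impossible. By the scale invariance of (\ref{eq:Q}), the same is true of $L_{c\theta}-L_\lambda$ for every $c>0$. But $g(x_1)/x_1>c>g(x_2)/x_2$ would make this difference positive at $x_1$ and negative at $x_2$. Therefore $g(x)/x$ is increasing.
\end{proof}

Combined with the behaviour of $g$ at $0$ and at infinity, this sufficient condition yields several exact characterizations.

\begin{theorem}
\label{thm:exact}
Let $n\geq2$ and $\lambda,\theta\in\Lambda_n$.
\begin{enumerate}
\item $X_{\lambda^{[k]}}\les X_{\theta^{[k]}}$ for all $k\leq n$ if and only if $Q_k(\lambda)\leq Q_k(\theta)$ for all $k\leq n$.
\item If $n=3$, then $X_\lambda\les X_\theta$ if and only if
$$
\frac{\lambda_2}{\lambda_1}\leq\frac{\theta_2}{\theta_1}\qquad\mbox{and}\qquad
\frac{(\lambda_1+\lambda_2+\lambda_3)^3}{\lambda_1\lambda_2\lambda_3}\leq\frac{(\theta_1+\theta_2+\theta_3)^3}{\theta_1\theta_2\theta_3}.
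$$
\item If the sequence $\theta_i/\lambda_i$ is unimodal (first increasing, then decreasing), then $X_\lambda\les X_\theta$ if and only if $Q_n(\lambda)\leq Q_n(\theta)$, and this inequality implies all of (\ref{eq:Q}).
\item $X_\lambda\les X_\xi$ for every $\xi\in\Lambda_n$ with $\lambda\prec\xi$ if and only if $\lambda_1=\cdots=\lambda_{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that $X_\lambda\les X_\theta$ has the following two consequences:
\begin{itemize}
\item[(N1)] $Q_n(\lambda)\leq Q_n(\theta)$;
\item[(N2)] at the first index where $\lambda_i/\lambda_1\neq\theta_i/\theta_1$, if there is one, $\lambda_i/\lambda_1<\theta_i/\theta_1$.
\end{itemize}
For (N1), rescale so that $\prod\lambda_i=\prod\theta_i=1$. As $x\to0$ we have $L_\lambda(x)=-n\log x+\frac x2\sum\lambda_i+O(x^2)$, whence $n\log(g(x)/x)=\frac x2\sum(\theta_i-\lambda_i)+O(x^2)$. The left-hand side is increasing, so $\sum\theta_i\geq\sum\lambda_i$. For (N2), rescale so that $\lambda_1=\theta_1=1$. Then $g(x)/x\to1$ as $x\to\infty$, so $g(x)\leq x$ and $L_\theta\leq L_\lambda$. If $\theta_i<\lambda_i$ at the first index where the vectors differ, then $\varphi(\theta_ix)>\sum_{l\geq i}\varphi(\lambda_lx)$ for large $x$, a contradiction.

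Parts 1 and 2 follow from Theorem~\ref{thm:star}, (N1) and (N2), since $Q_2(\lambda)$ is a strictly increasing function of $\lambda_2/\lambda_1\geq1$.

For part 3 it suffices to show that $Q_k(\theta)<Q_k(\lambda)$ for some $k<n$ implies $Q_n(\theta)<Q_n(\lambda)$. Put $r_i=\theta_i/\lambda_i$ and rescale so that $r_1\cdots r_k=1$. Then $\sum_{i\leq k}\theta_i<\sum_{i\leq k}\lambda_i$. If $r_k\geq1$, the indices $i\leq k$ with $r_i\geq1$ would form an interval $\{l,\ldots,k\}$, and we would get
$$
\sum_{i\leq k}(\theta_i-\lambda_i)\geq\sum_{i\leq k}\lambda_i\log r_i\geq\lambda_l\sum_{i\leq k}\log r_i=0 .
$$
So $r_k<1$, some earlier $r_i$ exceeds $1$, and unimodality gives $1>r_k\geq\cdots\geq r_n$. The vector $\nu=(\theta_1,\ldots,\theta_k,\lambda_{k+1},\ldots,\lambda_n)$ has the same product as $\lambda$ and a smaller sum, so $Q_n(\nu)<Q_n(\lambda)$. Both $\theta_i$ and $\nu_i/\theta_i$ are increasing in $i$. Chebyshev's sum inequality and the arithmetic--geometric mean inequality then give $\sum\nu_i\geq(\sum\theta_i)\prod(\nu_i/\theta_i)^{1/n}$, that is, $Q_n(\theta)\leq Q_n(\nu)$.

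For part 4, suppose first that $\lambda_1=\cdots=\lambda_{n-1}$ and $\lambda\prec\xi$. Then $Q_k(\lambda)=1\leq Q_k(\xi)$ for $k<n$, and $Q_n(\lambda)\leq Q_n(\xi)$ by (\ref{eq:schur}), so Theorem~\ref{thm:star} applies. Otherwise $m=m(\lambda)\leq n-2$. Take $0<\varepsilon<\lambda_{m+1}-\lambda_1$, and obtain $\xi$ from $\lambda$ by subtracting $\varepsilon$ from $\lambda_{m+1}$ and adding it to $\lambda_n$. Then $\lambda\prec\xi$, but (N2) fails.
\end{proof}

\begin{remark}
Part 4 explains the first assertion of Theorem~\ref{thm:old}, as its condition is void when $n=2$. For $n=3$, the rates $(1,3,3)\prec(1,2,4)$ give systems that are not star ordered in either direction.
\end{remark}

We turn to the convex transform order. The following necessary conditions come from the asymptote of $g$. This is the method of Theorem~15 in \cite{AHO20}, here applied with the multiplicities and the next term of the tail taken into account.

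\begin{theorem}
\label{thm:non}
Let $\lambda$ and $\theta$, of any lengths, not be proportional. If $X_\lambda\lec X_\theta$, then
$$
m(\lambda)>m(\theta)\qquad\mbox{and}\qquad\rho(\lambda)\geq\min\{2,\rho(\theta)\}.
$$
In particular, if $\lambda\prec\theta$, $\lambda\neq\theta$ and one of these inequalities fails, then $X_\lambda$ and $X_\theta$ are not comparable in the convex transform order.
\end{theorem}
\begin{proof}
Rescale so that $\lambda_1=\theta_1=1$. As $x\to\infty$ we have $L_\lambda(x)\sim m(\lambda)e^{-x}$ and $L_\theta(x)\sim m(\theta)e^{-x}$, so $g(x)-x\to d=\log(m(\theta)/m(\lambda))$. A convex function with a finite limit at infinity is decreasing, and $g(0)=0$, so $d\leq g(x)-x\leq0$. If $d=0$, then $L_\lambda=L_\theta$, and cancelling the most slowly decaying terms one at a time gives $\lambda=\theta$. Hence $d<0$. Next, if $\rho(\lambda)<\infty$, then for large $x$
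$$
m(\lambda)e^{-x}+e^{-\rho(\lambda)x}\leq L_\lambda(x)\leq L_\theta(x+d)=m(\lambda)e^{-x}+O\bigl(e^{-\min\{2,\rho(\theta)\}x}\bigr),
$$
which gives the second inequality. Finally, if $\lambda\prec\theta$ and $\lambda\neq\theta$, the reverse relation $X_\theta\lec X_\lambda$ is excluded by (\ref{eq:schur}) and (N1).
\end{proof}

To prove that two systems are comparable, $g$ must be controlled on the whole half-line. The next lemma does this when the rates of the second system have a large gap. For $\lambda\in\Lambda_n$, $n\geq2$, put
$$
R(\lambda)=\frac{(n+1)\,S(\lambda)^n}{(n-1)^{n-1}}.
$$
\begin{lemma}
\label{lem:gap}
Let $\lambda,\theta\in\Lambda_n$, $1\leq q<n$ and $\theta_{q+1}\geq R(\lambda)\theta_q$. If $x,y>0$ and $F_\lambda(x)=F_\theta(y)$, then
$$
J_\theta(y)\leq\max\{J_{\theta^{[q]}}(y),\,J_\lambda(x)\}.
$$
\end{lemma}
\begin{proof}
Let $\alpha_i$ and $\gamma_i$ be the quantities (\ref{eq:ag}) for the vector $\theta$ at the point $y$.

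\smallskip
\noindent\textit{Case 1. $\gamma_{q+1}\geq(n+1)\gamma_q$.}
Put $t=\sum_{i>q}\alpha_i/\sum_{i\leq q}\alpha_i$. Then $t\leq n-1$, and
$$
b=\frac{\sum_{i>q}\alpha_i\gamma_i}{\sum_{i\leq q}\alpha_i\gamma_i}\geq\frac{\gamma_{q+1}}{\gamma_q}\,t\geq(n+1)t\geq2t+t^2 .
$$
Hence $J_\theta(y)=J_{\theta^{[q]}}(y)(1+t)^2/(1+b)\leq J_{\theta^{[q]}}(y)$.

\smallskip
\noindent\textit{Case 2. $\gamma_{q+1}<(n+1)\gamma_q$.}
Let $p_i=1-e^{-\theta_iy}=\theta_i/\gamma_i$ and $P=\sum p_i$. Then $p_1/P\leq p_q/p_{q+1}\leq(n+1)/R(\lambda)$. By the arithmetic--geometric mean inequality for $p_2,\ldots,p_n$,
$$
F_\lambda(x)=\prod_ip_i\leq\frac{(n+1)P}{R(\lambda)}\left(\frac P{n-1}\right)^{n-1}=\left(\frac{P}{S(\lambda)}\right)^n .
$$
Lemma~\ref{lem:bounds} now gives $J_\theta(y)\leq n-P\leq n-S(\lambda)F_\lambda(x)^{1/n}\leq J_\lambda(x)$.
\end{proof}

\begin{theorem}
\label{thm:gap}
Let $\lambda\in\Lambda_n$ and $1\leq q<n$. Then $X_\lambda\lec E_q$ if and only if $X_\lambda\lec X_\theta$ for every $\theta\in\Lambda_n$ with $\theta_{q+1}\geq R(\lambda)\theta_q$. In particular, $X_\lambda$ is {\rm IFR} if and only if $X_\lambda\lec X_\theta$ for every $\theta\in\Lambda_n$ with $\theta_2\geq R(\lambda)\theta_1$.
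\end{theorem}
\begin{proof}
Assume that $X_\lambda\lec E_q$, and let $F_\lambda(x)=F_\theta(y)$. By Lemma~\ref{lem:bounds}, the arithmetic--geometric mean inequality, the inequality $F_{\theta^{[q]}}\geq F_\theta$ and Lemma~\ref{lem:J},
$$
J_{\theta^{[q]}}(y)\leq\sum_{i\leq q}e^{-\theta_iy}\leq q\bigl(1-F_{\theta^{[q]}}(y)^{1/q}\bigr)\leq q\bigl(1-F_\lambda(x)^{1/q}\bigr)\leq J_\lambda(x).
$$
So Lemmas~\ref{lem:gap} and~\ref{lem:J} give $X_\lambda\lec X_\theta$. Conversely, let $\theta$ have $q$ entries equal to $1$ and $n-q$ entries equal to $T$. As $T\to\infty$, the quantile function of $X_\theta$ converges pointwise to that of $E_q$, and a pointwise limit of convex functions is convex.
\end{proof}

It remains to find heterogeneous systems to which these results apply.

\begin{lemma}
\label{lem:fam}
Let $\lambda\in\Lambda_n$ and $m=m(\lambda)\geq2$.
\begin{enumerate}
\item If $\lambda_{i+1}\geq20\lambda_i$ for $m\leq i<n$, then $X_\lambda\lec E_{m-1}$.
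\item If $m>n/2$ and $\rho(\lambda)\geq2$, then $X_\lambda$ is {\rm IFR}.
\item If $m>n/2$ and $\lambda_n\leq2\lambda_1$, then $X_\lambda\lec X_{(\lambda_2,\ldots,\lambda_n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\lambda_1=1$ and use the notation of Lemma~\ref{lem:bounds}. Since $c_i=1$ for $i\leq m$, that lemma gives
\begin{equation}
\label{eq:low}
J_\lambda(x)\geq mz-\sum_{i>m}v_ic_i(c_i-2).
\end{equation}

\noindent\textit{Part 1.}
Let $q=m-1$ and $t_i=\lambda_ix$. From $e^{-s}\geq1-s$ and $(1-z)^{m/q}\leq1-z$ we get
$$
q\bigl(1-F_\lambda(x)^{1/q}\bigr)\leq q\bigl(1-(1-z)^{m/q}\bigr)+(1-z)\sum_{i>m}\varphi(t_i).
$$
The first term on the right is at most $mz-z^2/2$, because it vanishes at $z=0$ and its derivative in $z$ is $m(1-z)^{1/q}\leq m(1-z/q)\leq m-z$. Also $(1-z)\varphi(t_i)\leq(1-z)v_i/(1-v_i)=v_ic_i/\lambda_i\leq v_ic_i/20$ for $i>m$. By (\ref{eq:low}) and Lemma~\ref{lem:J}, it is enough to show that
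\begin{equation}
\label{eq:sum}
\sum_{i>m}\frac{v_i}{z^2}\,c_i(c_i-1.95)\leq\frac12 .
$$
Here $v_i/z^2\leq e^{-0.9t_i}$ and, since $1-z\leq x$, also $c_i\leq t_i/(1-e^{-t_i})$. The function $t/(1-e^{-t})$ is increasing, is less than $1.95$ at $t=1.5$, and exceeds $t$ by the decreasing amount $t/(e^t-1)$. So the terms with $t_i\leq1.5$ are nonpositive. For $t_i>1.5$ we have $c_i\leq t_i+0.45$, and the $i$th term is at most
$$
(t_i+0.45)(t_i-1.5)e^{-0.9t_i}\leq(t_i-0.5)^2e^{-0.9t_i}.
$$
For the first such index this is at most $\max_{t\geq0.5}(t-0.5)^2e^{-0.9t}=(20/9)^2e^{-2.45}<0.43$. The later $t_i$ exceed $30,\,30\cdot20,\,30\cdot20^2,\ldots$, and $t^2e^{-0.9t}<1/t$ for $t\geq30$. They therefore contribute less than $\frac1{30}\cdot\frac{20}{19}<0.04$, and (\ref{eq:sum}) follows.

\smallskip
\noindent\textit{Part 2.}
We have $1-(1-z)^m=z\sum_{j=0}^{m-1}(1-z)^j\leq mz-(m-1)z^2$, so $1-F_\lambda(x)\leq mz-(m-1)z^2+\sum_{i>m}v_i$. Together with (\ref{eq:low}), this gives
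$$
J_\lambda(x)-\bigl(1-F_\lambda(x)\bigr)\geq(m-1)z^2-\sum_{i>m}v_i(c_i-1)^2 .
$$
Fix $i>m$ and let $b=\lambda_i-1\geq1$. The inequality $b\sinh(x/2)\leq\sinh(bx/2)$ reads $b(1-z)z^{(b-1)/2}\leq1-z^b$. By Lemma~\ref{lem:bounds}, $v_i(c_i-1)^2\leq b^2(1-z)^2z^{b+1}\leq z^2$. There are $n-m\leq m-1$ such terms, so $J_\lambda\geq1-F_\lambda$, which means that $X_\lambda\lec E_1$.

\smallskip
\noindent\textit{Part 3.}
We vary the multiplicity continuously, in the spirit of Saunders and Moran~\cite{SM}. For real $p\in[m-1,m]$ let $L_p(x)=p\varphi(x)+\sum_{i>m}\varphi(\lambda_ix)$, and note that $p\geq n-m$. Define $x=x(p,u)$ by $L_p(x)=u$. Then $\partial_px=h_p(x)$, where $h_p=\varphi/|L_p'|$, and so $\partial_p\log|\partial_ux|=h_p'(x)$. Since $L_p''(x)/L_p'(x)^2=-\partial_u\log|\partial_ux|$, the derivative of this quotient with respect to $p$, at fixed $u$, equals $h_p''(x)|\partial_ux|$. By Lemma~\ref{lem:J}, it is therefore enough to prove that each $h_p$ is concave.

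In what follows, sums over $i$ are over $i>m$, and $\varphi=\varphi(x)=\sum_{k\geq1}z^k/k$. Write $h_p=r/D$, where $r=\varphi/\alpha_1$, $D=p+\sum_i\omega_i$ and $\omega_i=\alpha_i/\alpha_1\in(0,1]$. We have
$$
r=1-\sum_{k\geq1}\frac{z^k}{k(k+1)},\qquad r'=\sum_{k\geq1}\frac{z^k}{k+1},\qquad r''=-\sum_{k\geq1}\frac{kz^k}{k+1},
$$
and in particular $2r'\geq\varphi$. Put $\delta_i=\alpha_1-\alpha_i$, $\eta_i=\gamma_i-\gamma_1=\lambda_i-1-\delta_i$ and $s_i=\omega_i/D$. Since $1\leq\lambda_i\leq2$,
$$
0\leq\eta_i\leq1,\qquad 0\leq\delta_i\leq\frac1{e^x-1}-\frac2{e^{2x}-1}=\frac1{e^x+1}=:\delta\leq\min\{z,\tfrac12\}.
$$
From $p\geq n-m$ and the inequality $5\omega(1-\omega)\leq1+\omega$ we get
$$
\sum_is_i\leq\frac12,\qquad\sum_is_i(1-\omega_i)\leq\frac15 .
$$
Now $\omega_i'=-\eta_i\omega_i$, which gives
$$
Dh_p''=r''+\sum_is_i(2\eta_ir'+\eta_i'r)+r\Bigl(2\bigl(\textstyle\sum_is_i\eta_i\bigr)^2-\sum_is_i\eta_i^2\Bigr).
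$$
The last term is nonpositive by the Cauchy--Schwarz inequality. Moreover $\eta_i'=\alpha_1\gamma_1-\alpha_i\gamma_i=\delta_i(1+\alpha_1)-\alpha_i\eta_i$, so that
$$
2\eta_ir'+\eta_i'r=\eta_i(2r'-\varphi)+\bigl(\delta_i+(1-\omega_i)(1+\eta_i)\bigr)\varphi .
$$
Combining these estimates, and using $\frac\delta2-\frac1{10}\leq\frac{3\delta}{10}\leq\frac z3$, we obtain
$$
Dh_p''\leq r''+\frac{2r'-\varphi}2+\Bigl(\frac\delta2+\frac25\Bigr)\varphi\leq r''+r'+\frac{z\varphi}3
=\sum_{k\geq2}\left(\frac1{3(k-1)}-\frac{k-1}{k+1}\right)z^k\leq0,
$$
which completes the proof.
\end{proof}

We can now show that the condition on multiplicities in Theorem~\ref{thm:non} is best possible.

\begin{theorem}
\label{thm:sharp}
Let $n\geq2$.
\begin{enumerate}
\item There are vectors $\lambda^{(n)}\prec\lambda^{(n-1)}\prec\cdots\prec\lambda^{(1)}$ in $\Lambda_n$, with $m(\lambda^{(j)})=j$, such that
$$
X_{\lambda^{(n)}}\lec X_{\lambda^{(n-1)}}\lec\cdots\lec X_{\lambda^{(1)}}.
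$$
No $\lec$-chain given by pairwise non-proportional vectors of $\Lambda_n$ is longer.
\item Let $1\leq m,m'\leq n$. There exist distinct $\lambda\prec\theta$ in $\Lambda_n$, with $m(\lambda)=m$ and $m(\theta)=m'$, for which $X_\lambda$ and $X_\theta$ are comparable in the convex transform order if and only if $m>m'$.
\item Let $\lambda\in\Lambda_n$ with $m(\lambda)>n/2$, and assume that $\rho(\lambda)\geq2$ or $\lambda_n\leq2\lambda_1$. Then $X_\lambda\lec X_\theta$ for some $\theta\neq\lambda$ with $\lambda\prec\theta$.
\item Let $\lambda\in\Lambda_3$. Then $X_\lambda$ and $X_\theta$ are non-comparable in the convex transform order for all $\theta\neq\lambda$ with $\lambda\prec\theta$ if and only if $\lambda_1<\lambda_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Start from $\lambda^{(n)}=(1,\ldots,1)$ and $T_n=20$. For $j=n-1,\ldots,1$ put
$$
T_j=\max\{T_{j+1},R(\lambda^{(j+1)})\},\qquad
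\lambda^{(j)}=(\underbrace{1,\ldots,1}_{j},T_j,T_j^2,\ldots,T_j^{n-j}).
$$
Part 1 of Lemma~\ref{lem:fam} gives $X_{\lambda^{(j+1)}}\lec E_j$, so $X_{\lambda^{(j+1)}}\lec X_{\lambda^{(j)}}$ by Theorem~\ref{thm:gap}. The quotients $\lambda_i^{(j)}/\lambda_i^{(j+1)}$ are increasing in $i$. Hence the vectors are ordered by majorization once each is rescaled to have sum $1$. By Theorem~\ref{thm:non}, the multiplicity drops strictly along any chain, so a chain has at most $n$ members.

2. This follows from Theorem~\ref{thm:non}, part 1 and transitivity.

3. Note that $m(\lambda)\geq2$. If $\rho(\lambda)\geq2$, then $X_\lambda$ is IFR by Lemma~\ref{lem:fam}. For $T\geq\max\{R(\lambda),\lambda_n/\lambda_1\}$, Theorem~\ref{thm:gap} applies to $\theta=(1,T,\ldots,T^{n-1})$, and $\theta_i/\lambda_i$ is increasing. So the multiple of $\theta$ having the same sum as $\lambda$ is as required.

If $\lambda_n\leq2\lambda_1$, let $\xi=(\lambda_2,\ldots,\lambda_n)$ and $\theta=(\lambda_2,\ldots,\lambda_n,T)$ with $T\geq R(\lambda)\lambda_n$. Suppose that $F_\lambda(x)=F_\theta(y)=F_\xi(y')$. Since $F_\xi\geq F_\theta$, we have $y'\leq y$. Part 3 of Lemma~\ref{lem:bounds}, part 3 of Lemma~\ref{lem:fam} and Lemma~\ref{lem:J} give $J_\xi(y)\leq J_\xi(y')\leq J_\lambda(x)$. By Lemma~\ref{lem:gap} with $q=n-1$, it follows that $J_\theta(y)\leq J_\lambda(x)$, so $X_\lambda\lec X_\theta$. Now rescale $\theta$ to have the same sum as $\lambda$. For $T$ large its first $n-1$ entries add up to less than $\lambda_1$, so $\lambda\prec\theta$ and $\theta\neq\lambda$.

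4. If $\lambda_1<\lambda_2$, apply Theorem~\ref{thm:non}. If $\lambda_1=\lambda_2$, the assumptions of part 3 hold, whatever the value of $\lambda_3$.
\end{proof}

For $n\geq3$, the vectors $\lambda^{(2)}\prec\lambda^{(1)}$ above describe two heterogeneous systems that are comparable in the convex transform order. A small example may be obtained as follows. By Theorem~\ref{thm:non} with $\theta=(1)$ and Lemma~\ref{lem:fam}, a heterogeneous system of three components is IFR if and only if $\lambda_1=\lambda_2\leq\lambda_3/2$. Since $R(1,1,2)=64$, Theorem~\ref{thm:gap} gives $X_{(1,1,2)}\lec X_\theta$ for every $\theta\in\Lambda_3$ with $\theta_2\geq64\theta_1$. For instance,
$$
(33,33,66)\prec(1,64,67)\qquad\mbox{and}\qquad X_{(33,33,66)}\lec X_{(1,64,67)}.
$$

\begin{remark}[Open problems]
For $n\geq4$ and quotients $\theta_i/\lambda_i$ that are not unimodal, we have shown the inequalities (\ref{eq:Q}) to be necessary for $X_\lambda\les X_\theta$ only for $k=2$ and $k=n$. For the convex transform order, we have not described all comparable pairs, and the constants $20$ and $R(\lambda)$ are not claimed to be optimal. It would be interesting to know whether part 4 of Theorem~\ref{thm:sharp} holds for every $n$.
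\end{remark}

\end{document}
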